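# The Law of Demand for Present-Biased Lobbyists in Linear Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how equilibrium lobbying responds to its price in the scalar linear quadratic model of Lazrak, Wang and Yong. We allow any smooth discount function whose discount rate is nonincreasing. We give an explicit condition on the discount function and the volatility that is necessary and sufficient for a single lobbyist's intensity to decrease with its price, at all prices and horizons. For a mixture of two exponentials, the condition gives a critical volatility in closed form. For generalized hyperbolic discounting, it fails at every nonzero volatility. The price elasticity nevertheless always lies between $-1$ and $1$. It follows that a zero-sum opponent whose cost is at least as high strictly intensifies lobbying, and we find the sharp bound on this effect.

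**Keywords.** Time inconsistency, decreasing impatience, comparative statics, lobbying, equilibrium Riccati equation

**AMS 2020 Mathematics Subject Classification.** 91A15, 49N10, 45D05

## 1 Introduction

A tax on lobbying is expected to reduce lobbying. With present bias, this is not obvious. A higher price discourages the current self, but it also discourages her successors, who in her view already do too little. She may work harder to make up for them.

Lazrak, Wang and Yong (2023), henceforth LWY, provide a model in which this question can be posed. Two players lobby for and against a wind farm, and discount with a mixture of two exponentials. From numerical solutions of a nonlocal Riccati equation, LWY conclude that a single lobbyist always lobbies less when her cost is higher, and that she always lobbies more when she faces an opponent.

This paper determines when these two statements are true, for all smooth discount functions with a nonincreasing discount rate.

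The first statement, which we call the *law of demand*, can fail. Our main result, Theorem 2, gives a necessary and sufficient condition for it in terms of Laplace transforms of the discount function. The condition holds at the baseline parameters of LWY and fails when their volatility is doubled. Under generalized hyperbolic discounting, it holds only in the absence of noise.

The second statement is always true in the range $0<R\le1$ of relative costs considered by LWY. For $R<1$, an opponent multiplies the lobbying intensity by a factor strictly between $1$ and $(1-R)^{-2}$, and both bounds are sharp (Theorem 3).

*Discussion of the literature.* Consistent planning goes back to Strotz (1956), and its spike variation form to Ekeland and Lazrak (2006). Work on equilibrium Riccati equations has concentrated on existence, uniqueness and approximation. See Yong (2017), Dou and Lü (2020), Cai et al. (2022), LWY, Ma and Wang (2024) and, for the infinite horizon, Chen, Li and Wang (2026). Ma and Wang point out that the usual comparison principle should not be expected for these nonlocal equations. We know of no earlier characterization of monotonicity in the control cost.

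Sophisticated agents are known to behave in counterintuitive ways in discrete time (O'Donoghue and Rabin, 1999; Harris and Laibson, 2001). Saraf, Karlin and Morgenstern (2020) study how competition mitigates present bias in a different model, based on task graphs.

Our proofs draw on three existing ideas. The reduction to a Volterra equation appears in LWY and in Ma and Wang (2024), and we combine it with the classical logarithmic derivative substitution for Riccati equations. Lemma 1 is a variant of classical results on log-convex renewal and Volterra kernels (de Bruijn and Erdős, 1953; Friedman, 1963; Gripenberg, 1982). Finally, the link between positive solutions and real characteristic roots comes from the oscillation theory of delay equations (Győri and Ladas, 1991). Here the coefficients of the linearized equation depend on an unknown nonlinear trajectory. The main work is to show that one stationary condition governs every trajectory at every date.

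## 2 The model

**Objectives and policies.** Let $W$ be a standard Brownian motion and $T>0$. The state and the payoff are
$$dX(s)=[u_1(s)+u_2(s)]\,ds+\sigma X(s)\,dW(s),\qquad X(t)=\xi,$$
$$J=\mathbb E_t\Big\{\alpha(T-t)X(T)^2+\int_t^T\alpha(s-t)\big[-u_1(s)^2+Ru_2(s)^2\big]ds\Big\}.$$
Controls are adapted and square integrable. Player 1 maximizes $J$ and Player 2 minimizes it. In the *game*, $0<R\le1$. In the *single player problem*, $u_1=0$ and $R>0$ is arbitrary.

Strategies have the form $u_i=\Theta_iX$. We call $|\Theta_i|$ the *lobbying intensity*; it measures effort at a given level of the state. Strategies form an *equilibrium* if, for every $t$, a unilateral deviation on $[t,t+\varepsilon)$ improves the deviator's time-$t$ objective by at most $o(\varepsilon)$.

**Discounting.** The following assumption is in force everywhere except in Remark 1.

**Assumption 1.** *The function $\alpha\in C^2([0,\infty))$ is positive, $\alpha(0)=1$, and the discount rate $h=-\alpha'/\alpha$ is nonnegative and nonincreasing. Its limit is denoted by $\rho$.*

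This is decreasing impatience in the sense of Prelec (2004). It covers the specification of LWY,
$$\alpha(x)=\lambda e^{-\rho x}+(1-\lambda)e^{-\gamma x},\qquad \gamma>\rho>0,\quad 0<\lambda<1. \tag{1}$$
Set
$$\beta(x)=e^{\sigma^2x}\alpha(x),\qquad k=\beta'/\beta,\qquad a=\sigma^2-\rho,\qquad f=a\beta-\beta'=(h-\rho)\beta .$$
Then $k$ is nondecreasing with limit $a$. The function $f\ge0$ measures present bias, and it vanishes identically exactly when $\alpha$ is exponential. We write $*$ for convolution on $[0,\infty)$ and $\hat w(q)=\int_0^\infty e^{-qx}w(x)\,dx$. For $w\ge0$, the value $+\infty$ is allowed.

**Equilibrium.** For $\kappa\ge0$, consider the equilibrium Riccati equation
$$\begin{cases}P_s(t,s)+\sigma^2P(t,s)-2\kappa P(t,s)P(s,s)+\kappa\alpha(s-t)P(s,s)^2=0,& 0\le t\le s\le T,\\ P(t,T)=\alpha(T-t).\end{cases}\tag{2}$$
The next proposition restates the construction of Yong (2017) and LWY in the form we need. All our results concern the equilibria it describes.

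**Proposition 1 (Equilibrium strategies).** *Equation (2) has a unique continuous solution. It satisfies $P(s,s)=\Gamma(T-s;\kappa)$, where $\Gamma>0$ does not depend on $T$ and is continuously differentiable in $\kappa$. Equilibria of the single player problem and of the game are given, respectively, by*
$$\tilde\Theta_2(s)=-\frac{\Gamma(T-s;\frac1R)}R\qquad\text{and}\qquad \bar\Theta_1(s)=\Gamma\big(T-s;\tfrac1R-1\big),\quad\bar\Theta_2=-\frac{\bar\Theta_1}R. \tag{3}$$
*For $\kappa>0$, the functions $g=\kappa\Gamma$ and $y(\tau)=\exp\int_0^\tau g$ satisfy*
$$yy'=\kappa\beta+\beta*(y')^2,\qquad y(0)=1. \tag{4}$$

## 3 Single Player

In this section $\kappa=1/R$. The lobbying intensity is $g(\tau;\kappa)$, where $\tau=T-s$ is the remaining time. Its elasticity with respect to $R$ is $-\eta$, where
$$\eta(\tau;\kappa)=\frac{\kappa\,\partial_\kappa g(\tau;\kappa)}{g(\tau;\kappa)}.$$

### 3.1 A universal bound

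**Theorem 1 (Lobbying is inelastic).** *For all $\tau,\kappa>0$,*
$$-1<\eta(\tau;\kappa)<1\qquad\text{and}\qquad 0<\frac{\kappa\,\partial_\kappa y(\tau;\kappa)}{y(\tau;\kappa)}<1 .$$
*Neither bound on $\eta$ can be improved uniformly over the volatilities and the discount functions (1).*

Since $\mathbb E_tX(T)=\xi/y(T-t)$, a higher price always raises expected output when $\xi>0$. Cumulative intensity therefore responds to the price in the usual direction. The intensity at a given date need not.

### 3.2 The law of demand

**Definition 1.** The *law of demand* holds if $\eta(\tau;\kappa)\ge0$ for all $\tau,\kappa>0$. Equivalently, $|\tilde\Theta_2(s)|$ is nonincreasing in $R>0$ for every $T$ and every $s<T$.

When $a>0$, define
$$g_*=\inf\{x>a/2:\ x\hat\beta(2x)\le1\}.$$
The equation $x\hat\beta(2x)=1$ says that $y=e^{x\tau}$ solves (4) when the terminal term is dropped and the convolution extends over $(-\infty,\tau]$. When this equation has a root above $a/2$, that root is $g_*$, and it is the stationary lobbying intensity.

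**Theorem 2 (Characterization of the law of demand).** *The law of demand holds if and only if either $\sigma^2\le\rho$, or $\sigma^2>\rho$ and*
$$\hat f(p)+\frac{p(a-p)}{2g_*(g_*-p)}\le1\qquad\text{for some }p\in[0,g_*). \tag{5}$$
*If the law holds, then $\eta>0$ everywhere. If it fails, there is $\kappa_0$ such that for every $\kappa\ge\kappa_0$ we have $\eta(\tau;\kappa)<0$ for some $\tau$.*

Thus, when the law fails, it fails at every sufficiently low price: at some distance from the deadline, a small tax increases lobbying.

### 3.3 Two families of discount functions

**Corollary 1 (Critical volatility).** *For the discount function (1), the law of demand holds if and only if $\sigma^2\le\sigma_c^2$, where*
$$\sigma_c^2=\begin{cases}\lambda\gamma+(1-\lambda)\rho,&0<\lambda\le\frac12,\\[4pt] \dfrac{\rho+\gamma}2+\dfrac{(\gamma-\rho)(2\lambda-1)}{2\,[1-\sqrt2\,(2\lambda-1)]},&\frac12<\lambda<\frac{2+\sqrt2}4,\\[8pt] +\infty,&\frac{2+\sqrt2}4\le\lambda<1.\end{cases}$$

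LWY take $\rho=0.15$, $\gamma=0.3$, and $\lambda=0.3$ or $0.5$. These values give $\sigma_c^2=0.195$ or $0.225$. The law holds at their baseline $\sigma=0.25$ and fails at $\sigma=0.5$.

**Corollary 2 (Hyperbolic discounting).** *If $e^{\rho x}\alpha(x)\to0$ as $x\to\infty$, the law of demand holds if and only if $\sigma^2\le\rho$. In particular, for $\alpha(x)=(1+c_1x)^{-c_2}$ with $c_1,c_2>0$, it holds if and only if $\sigma=0$.*

## 4 Two-Person Zero-Sum Game

In the game, $\kappa=1/R-1$ and the net intensity against the project is $-(\bar\Theta_1+\bar\Theta_2)=g$. Hence Theorem 2 also characterizes when net lobbying is nonincreasing in $R\in(0,1)$ at all horizons. We now turn to the individual intensities.

**Theorem 3 (Competition intensifies lobbying).** *Let $0<R\le1$ and $s<T$. Then $\bar\Theta_1(s)$ is strictly increasing in $R$, and*
$$1<\frac{\bar\Theta_2(s)}{\tilde\Theta_2(s)}<\frac1{(1-R)^2},$$
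*where the upper bound is $+\infty$ for $R=1$. For each $R<1$, both bounds are sharp over the horizons, the volatilities and the discount functions (1). If the law of demand holds, the upper bound improves to $1/(1-R)$.*

The net intensity equals $(1-R)|\bar\Theta_2|$. By sharpness, the arrival of a *supporter* of the project can therefore increase the *net* intensity against it at some dates. This never happens when the law of demand holds, and in particular never under exponential discounting.

LWY also observe that the effect of $R$ on $|\bar\Theta_2|$ can reverse far from the deadline. Under the law of demand, it reverses at most once.

**Proposition 2 (A single reversal).** *Suppose the law of demand holds and $0<R<1$. There is $\tau_R\in(0,\infty]$ such that $\partial_R|\bar\Theta_2(s)|$ is negative for $T-s<\tau_R$ and positive for $T-s>\tau_R$. If $\int_0^\infty\beta>\frac{1+R}{2R}$, then $\tau_R<\infty$.*

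**Remark 1.** Theorem 3 can fail without decreasing impatience. Take $R=1$ and a smooth discount rate that increases to $+\infty$. The proof of Proposition 1 still applies, with $k(0)$ as an upper bound for $y''/y'$, and $\Gamma(\cdot\,;0)=\beta$ is integrable. For $\kappa=1$ and $\tau>2$, (4) gives
$$\frac{\Gamma(\tau;1)}{\beta(\tau)}\ge\frac1{y(\tau)^2}\int_1^2\frac{\beta(\tau-r)}{\beta(\tau)}\,y'(r)^2\,dr .$$
If the left side were bounded, then $y$ would be bounded and the right side would tend to infinity. So the left side is unbounded, and $\bar\Theta_2/\tilde\Theta_2$ takes arbitrarily small values as the horizon varies.

## 5 Conclusion

Decreasing impatience is enough for a zero-sum opponent with a weakly higher cost to intensify lobbying. It is not enough for a tax to reduce lobbying at every date. That depends jointly on present bias and risk, and Theorem 2 gives the exact boundary. Our arguments use a scalar state and a discount function common to both players. They do not address several state variables, different discount functions, or the game with $R>1$.

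## 6 Appendix

Primes denote derivatives in the remaining time. We write $z=yy'=gy^2$, $A=y''/y'$ and $e_p(x)=e^{px}$. Note that $gz=(y')^2$. We use two standard facts.

**(P)** A linear Volterra equation or system $w(\tau)=w_0(\tau)+\int_r^\tau K(\tau,x)w(x)\,dx$, with continuous $w_0\ge0$ and $K\ge0$, has a unique solution, and $w\ge w_0$. This follows from the Neumann series. By Fubini's theorem, an equation
$$w'(\tau)=w_0(\tau)+\int_r^\tau K(\tau,x)[w(\tau)-w(x)]\,dx$$
with the same signs therefore implies $w'\ge0$.

**(L)** (Landau's theorem; Widder, 1941, Chapter II.) If the Laplace transform of a nonnegative function has a finite abscissa of convergence, then it has no analytic continuation to a neighborhood of that real point.

### 6.1 Proof of Proposition 1

Put $\Gamma(\tau)=P(T-\tau,T-\tau)$, $y=\exp(\kappa\int_0^\tau\Gamma)$ and $Z=\Gamma y^2$. Variation of constants in (2) gives
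$$y=1+\kappa\int_0^\tau Z/y,\qquad Z=\beta+\kappa\,\beta*(Z^2/y^2).$$
Conversely, a solution of this system determines a solution of (2) through a linear equation in $s$. The system does not involve $T$ and has smooth nonlinearities on $\{y>0\}$. It therefore has a unique maximal solution, which is continuously differentiable in $\kappa$. Moreover $Z\ge\beta$ and $y\ge1$. For $\kappa=0$ we get $\Gamma=\beta$, and for $\kappa>0$ we get (4).

Differentiating (4) yields
$$yy''=\kappa\beta'+\beta'*(y')^2. \tag{6}$$
Comparing with (4), we see that $A(\tau)$ is a weighted mean of the values of $k$ on $[0,\tau]$. Hence
$$k(0)\le A\le k\le a,\qquad \kappa e^{k(0)\tau}\le y'\le\kappa\beta,\qquad y'/\beta\ \text{is nonincreasing}. \tag{7}$$
The solution is therefore global. Since $g'=g(A-g)$, the function $g$ is bounded.

For the equilibrium property, let Player 2 add to her feedback a control $v$ supported on $[t,t+\varepsilon]$. By Itô's formula for $P(t,s)X(s)^2$, the resulting change in $J$ is
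$$\mathbb E_t\int_t^{t+\varepsilon}\Big\{R\alpha(s-t)v^2+2\big[P(t,s)-\alpha(s-t)P(s,s)\big]Xv\Big\}ds$$
in both problems. The bracket is $O(\varepsilon)$, so completing the square bounds this below by $-o(\varepsilon)$. For Player 1 the first term becomes $-\alpha(s-t)v^2$, and the change is at most $o(\varepsilon)$. ∎

### 6.2 Proof of Theorem 1

Fix $\kappa>0$. For $\tau\ge r\ge0$, define $G>0$ and $\pi>0$ by
$$G(\tau,r)=\beta(\tau-r)+\int_r^\tau\beta(\tau-x)g(x)G(x,r)\,dx,\qquad \pi(\tau,r)=\frac{G(\tau,r)z(r)}{z(\tau)} .$$
The solution of $w=\beta*(gw)+\beta*b$ is then $w(\tau)=\int_0^\tau G(\tau,r)b(r)\,dr$.

**Lemma 1.** *We have $\pi(r,r)=1$ and $j:=-\partial_\tau\pi\ge0$.*

*Proof.* The first claim is immediate. Fix $r$ and write $\pi(\tau)=\pi(\tau,r)$. Let $M(dx)=\kappa\delta_0(dx)+y'(x)^2dx$, so that $z(\tau)=\int_{[0,\tau]}\beta(\tau-x)M(dx)$. The equation for $G$ becomes
$$0=z(r)\beta(\tau-r)-\pi(\tau)\int_{[0,r]}\beta(\tau-x)M(dx)+\int_r^\tau\beta(\tau-x)[\pi(x)-\pi(\tau)]y'(x)^2dx .$$
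Differentiate this identity in $\tau$ and subtract $k(\tau-r)$ times the identity. The result is
$$\begin{aligned}-z(\tau)\pi'(\tau)={}&\pi(\tau)\int_{[0,r]}\beta(\tau-x)[k(\tau-x)-k(\tau-r)]M(dx)\\&+\int_r^\tau\beta(\tau-x)[k(\tau-r)-k(\tau-x)][\pi(x)-\pi(\tau)]y'(x)^2dx .\end{aligned}$$
Both differences of $k$ are nonnegative. Apply (P) to $w=-\pi$. ∎

Let a dot denote $\kappa\partial_\kappa$, and put $U=\dot y/y=\int_0^\tau g\eta$. From $z=\kappa\beta+\beta*(gz)$ we obtain
$$\dot z(\tau)=z(\tau)+\int_0^\tau G(\tau,r)z(r)\dot g(r)\,dr .$$
Since $\dot z/z=\eta+2U$, this reads
$$\eta(\tau)=1-\int_0^\tau[2-\pi(\tau,r)](g\eta)(r)\,dr .$$
Equivalently,
$$\eta'=-g\eta-\int_0^\tau j(\tau,r)(g\eta)(r)\,dr,\qquad\eta(0)=1. \tag{8}$$

Define $\eta_+$ and $\eta_-$ by
$$\eta_\pm'=-g\eta_\pm+\int_0^\tau j(\tau,r)(g\eta_\mp)(r)\,dr,\qquad\eta_+(0)=1,\quad\eta_-(0)=0 .$$
Then $\eta=\eta_+-\eta_-$. Applying (P) to $y\eta_\pm$ gives $\eta_+>0$ and $\eta_-\ge0$. Integrating, and using $\int_r^\tau j(x,r)\,dx=1-\pi(\tau,r)$, we find
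$$\eta_++\eta_-+\int_0^\tau\pi(\tau,r)\,g\,(\eta_++\eta_-)\,dr=1,\qquad U=\eta_-+\int_0^\tau\pi(\tau,r)\,g\,\eta_+\,dr .$$
Hence $|\eta|<1$ and $0<U<1$ for $\tau>0$.

It remains to prove sharpness. The upper bound is approached as $\tau\downarrow0$. For the lower bound, fix $\rho,L,H>0$ and take
$$\sigma^2=\gamma=\rho+a,\qquad\lambda=He^{-aL},\qquad a\to\infty .$$
Then $\beta(x)=1-\lambda+He^{a(x-L)}$ tends boundedly to $1$ on $[0,L)$, and $\beta(L)\to1+H$. By (7), $\kappa\le y'\le\kappa\beta$. Thus (4) gives
$$\Gamma(L;\kappa)\longrightarrow\frac{1+H+\kappa L}{(1+\kappa L)^2}.$$
Letting next $H\to\infty$ and then $L\to\infty$, we obtain
$$\Gamma(L;\kappa_1)/\Gamma(L;\kappa_2)\longrightarrow(\kappa_2/\kappa_1)^2\qquad(\kappa_1,\kappa_2>0). \tag{9}$$
Since $\dot\Gamma/\Gamma=\eta-1$, this excludes any uniform lower bound on $\eta$ larger than $-1$. ∎

### 6.3 Two auxiliary results

Put $V=\dot y'/y'=U+\eta$ and $m=y\eta$. By (8),
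$$m'=yV'=-y\int_0^\tau j(\tau,r)(g\eta)(r)\,dr,\qquad m(0)=1 .$$
If $\eta\ge0$ on $[0,\tau]$, then on that interval $U$ is nondecreasing, while $V$ and $m$ are nonincreasing.

**Lemma 2 (Linearization).** *Suppose $\eta\ge0$ on $[0,\tau]$, and let $C\in[U(\tau),V(\tau)]$. Define*
$$\varphi=y(C-U),\qquad\psi=y\varphi,\qquad N=-2y'\varphi'=2(y')^2(V-C),\qquad c=\kappa(2C-1).$$
*Then $\varphi\ge0$ and $N\ge0$ on $[0,\tau]$, and*
$$\psi'=c\beta-\beta*N,\qquad\psi(0)=C. \tag{10}$$
*Write $N_\tau$ and $c_\tau$ for the choice $C=U(\tau)$. Then*
$$y'(\tau)m(\tau)=(\beta*N_\tau)(\tau)-c_\tau\beta(\tau), \tag{11}$$
$$y'(\tau)\big[(k-A)m-m'\big](\tau)=\int_0^\tau\beta(x)[k(\tau)-k(x)]N_\tau(\tau-x)\,dx. \tag{12}$$

*Proof.* The signs follow from the monotonicity of $U$ and $V$. We have $\psi'=2Cz-\dot z$, and (4) gives $\dot z=\kappa\beta+\beta*(2(y')^2V)$. This proves (10). For $C=U(\tau)$ we have $\psi'(\tau)=-y'(\tau)m(\tau)$, which gives (11). These identities do not depend on the sign of $\eta$.

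Now differentiate (11). The dependence of $N_\tau$ and $c_\tau$ on $U(\tau)$ contributes $-2g\eta z$, which cancels the boundary term $N_\tau(\tau)=2(y')^2\eta$. Thus
$$(y'm)'(\tau)=(\beta'*N_\tau)(\tau)-c_\tau\beta'(\tau).$$
Subtracting this from $k(\tau)$ times (11) gives (12). ∎

**Lemma 3 (The stationary intensity).** *Let $a>0$. Then $g_*\le a$. The equation $x\hat\beta(2x)=1$ has at most one root in $(a/2,\infty)$, and any such root equals $g_*$. A root exists if $\hat f(a)<1$, and in particular if (5) holds.*

*Proof.* The abscissa of convergence of $\hat\beta$ is $a$, and
$$1-\hat f(q)=(q-a)\hat\beta(q),\qquad q>a. \tag{13}$$
Taking $q=2a$ shows that $g_*\le a$.

Integration by parts gives $1/\hat\beta(q)=q-\bar k(q)$, where $\bar k(q)$ is the mean of $k$ under the density proportional to $e^{-qx}\beta(x)$. Since $k$ is nondecreasing, $\bar k$ is nonincreasing. So $1/\hat\beta(2x)-x=x-\bar k(2x)$ is strictly increasing, which proves the second claim.

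If $\hat f(a)<1$, then $\hat\beta(a)=\infty$ by (13), and a root exists by continuity. Finally, (5) gives $\hat f(p)\le1$ for some $p<a$, and hence $\hat f(a)<1$. ∎

### 6.4 Proof of Theorem 2: sufficiency

If $a\le0$, let $p=0$. If $a>0$, let $p$ satisfy (5). In both cases put $B=e_p*\beta$. When $a>0$, also put
$$E=\beta-(a-p)B,\qquad\theta=\frac{p(a-p)}{2g_*(g_*-p)}\ge0 .$$
Since $E'=pE-f$ and $E(0)=1$, condition (5) shows that
$$e^{-px}E(x)=1-\int_0^xe^{-pr}f(r)\,dr\quad\text{is nonincreasing and at least }\theta. \tag{14}$$

The next lemma transfers the stationary condition (5) to every trajectory.

**Lemma 4 (A growth estimate).** *Suppose $a>0$ and (5) holds. Then $Y=y-1$ satisfies $Y'\ge g_*Y$, for every $\kappa>0$.*

*Proof.* Put
$$\chi=Y'-g_*Y,\qquad w=Y\chi,\qquad S=\kappa\beta-y'.$$
Then $Y^2/2=e_{2g_*}*w$ and $(Y')^2=\chi^2+2g_*w+g_*^2Y^2$. Equation (4) reads $YY'=\beta*(Y')^2+S$, that is,
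$$(e_{2g_*}*w)'=\beta*\big[\chi^2+2g_*w+2g_*^2\,e_{2g_*}*w\big]+S .$$
Apply the operator $\mathcal Lv=v-(a-p)\,e_p*v$, which sends $\beta$ to $E$. We obtain
$$w=E*\chi^2+\mathcal LS+K*w, \tag{15}$$
where
$$K=2g_*E+2g_*^2\,E*e_{2g_*}-2g_*e_{2g_*}+(a-p)\frac{2g_*e_{2g_*}-pe_p}{2g_*-p}.$$

By (7), $S/\beta$ is nonnegative and nondecreasing. Therefore $\mathcal LS\ge(S/\beta)E\ge0$.

By Lemma 3, $\hat\beta(2g_*)=1/g_*$, so
$$\hat E(2g_*)=\frac{2g_*-a}{g_*(2g_*-p)}.$$
Substitute
$$(E*e_{2g_*})(x)=\hat E(2g_*)e^{2g_*x}-\int_x^\infty e^{-2g_*(r-x)}E(r)\,dr$$
into $K$. The terms in $e^{2g_*x}$ cancel, and the two assertions of (14) give
$$\begin{aligned}K(x)&=2g_*E(x)-2g_*^2\int_x^\infty e^{-2g_*(r-x)}E(r)\,dr-\frac{p(a-p)}{2g_*-p}e^{px}\\&\ge\frac{2g_*(g_*-p)E(x)-p(a-p)e^{px}}{2g_*-p}\ \ge\ 0 .\end{aligned}$$
By (15) and (P), $w\ge0$. Since $Y(\tau)>0$ for $\tau>0$, the lemma follows. ∎

Suppose now that $\eta$ has a first zero $\tau>0$. Apply Lemma 2 with $C=U(\tau)=V(\tau)>0$. Then $\varphi$ is nonincreasing on $[0,\tau]$, with $\varphi(0)=C$ and $\varphi(\tau)=0$. By (11), $c=(\beta*N)(\tau)/\beta(\tau)$. Convolving (10) with $e_p$ and integrating by parts, we get
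$$\int_0^\tau D(t)N(t)\,dt=e^{p\tau}\Big[-C+p\int_0^\tau e^{-pr}\psi(r)\,dr\Big], \tag{16}$$
where
$$D(t)=\beta(\tau-t)\Big[\frac{B(\tau)}{\beta(\tau)}-\frac{B(\tau-t)}{\beta(\tau-t)}\Big].$$

If $a\le0$, then $\beta$ is nonincreasing, so $D\ge0$. The right side of (16) is $-C<0$, a contradiction.

Let $a>0$. We first bound $D$ from below. The function $F=E/\beta=1-(a-p)B/\beta$ satisfies $F\le1$ and
$$F'=-(a-p)F-(a-k)(1-F)\le-(a-p)F .$$
Hence $F(\tau)\le e^{-(a-p)t}F(\tau-t)$, and
$$(a-p)D(t)=\beta(\tau-t)[F(\tau-t)-F(\tau)]\ge E(\tau-t)\big(1-e^{-(a-p)t}\big).$$
By (14) and $g_*\le a$,
$$D(t)\ge D_0(t):=p\,e^{p\tau}\,\frac{e^{-pt}-e^{-g_*t}}{2g_*(g_*-p)}. \tag{17}$$

Next we bound the right side of (16) from above. Lemma 4 gives $Y(r)\le e^{-g_*(t-r)}y'(t)/g_*$ for $r\le t$. Consequently
$$\int_0^\tau e^{-pr}Y\varphi\,dr=\int_0^\tau(-\varphi'(t))\int_0^te^{-pr}Y(r)\,dr\,dt\le\int_0^\tau\frac{e^{-pt}-e^{-g_*t}}{2g_*(g_*-p)}\,N(t)\,dt .$$
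Also $\psi=\varphi+Y\varphi$ and $p\int_0^\tau e^{-pr}\varphi\,dr<C$. So (16) yields $\int_0^\tau DN<\int_0^\tau D_0N$. This contradicts (17), because $N\ge0$. Thus $\eta>0$ everywhere. ∎

### 6.5 Proof of Theorem 2: necessity

Suppose $a>0$ and (5) fails. Then $\hat f(0)>1$. Hence $f\not\equiv0$, and by monotone convergence there is $q_0\in(0,a)$ with
$$\hat f(q_0)>1. \tag{18}$$
Fix $\kappa$ and suppose that $\eta\ge0$ on $[0,\infty)$. We derive a contradiction when $\kappa\ge\kappa_0$, where $\kappa_0$ is chosen in Step 3 and depends only on $\alpha$ and $\sigma$.

**Step 1: $\eta$ is strictly positive.** Suppose $\tau_0$ is its first zero. Since $m$ is nonnegative and nonincreasing, $m=0$ on $[\tau_0,\infty)$. For $r<\tau_0\le\tau$,
$$V(r)-U(\tau)=\int_r^{\tau_0}\frac{-m'}{y}>0,$$
so $N_\tau(r)>0$. Then (12) forces $k(\tau-r)=k(\tau)$ for all such $r$ and $\tau$. Thus $k$ is constant, contrary to $f\not\equiv0$.

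**Step 2: $g$ converges.** Define $I\in C^1$ by $zI=\kappa\beta'+\beta*(gzI)$. By (4), this is equivalent to
$$0=\kappa\beta(\tau)[k(\tau)-I(\tau)]+\int_0^\tau\beta(\tau-x)[I(x)-I(\tau)]y'(x)^2dx .$$
Differentiate and subtract $k(\tau)$ times this identity:
$$zI'=\kappa\beta k'+\int_0^\tau\beta(\tau-x)[k(\tau)-k(\tau-x)][I(\tau)-I(x)]y'(x)^2dx .$$
By (P), $I'\ge0$.

Differentiating $z=\kappa\beta+\beta*(gz)$ gives $z'=\kappa\beta'+\kappa^2\beta+\beta*(gz')+\beta*(g'z)$. Therefore
$$z'/z=I+\kappa+\int_0^\tau\pi(\tau,r)g'(r)\,dr .$$
So $d=g'/g=z'/z-2g$ satisfies
$$d'=I'-gd-\int_0^\tau j(\tau,r)(gd)(r)\,dr .$$
Together with (8), this shows that $w=d/\eta$ satisfies
$$\eta w'=I'+\int_0^\tau j(\tau,r)(g\eta)(r)[w(\tau)-w(r)]\,dr .$$
By (P), $w$ is nondecreasing. Thus the bounded function $g$ is eventually monotone and has a limit $g_\infty$. From $y^2\ge2\kappa\int_0^\tau\beta$ and $g'\le g(a-g)$, we get $a/2\le g_\infty\le a$.

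Dividing (4) by $y^2$ gives
$$g(\tau)=\frac{\kappa\beta(\tau)}{y(\tau)^2}+\int_0^\tau\beta(x)g(\tau-x)^2\,\frac{y(\tau-x)^2}{y(\tau)^2}\,dx .$$
By Fatou's lemma,
$$g_\infty\hat\beta(2g_\infty)\le1. \tag{19}$$
If $g_\infty>a/2$, dominated convergence gives equality, so $g_\infty=g_*$ by Lemma 3. In that case, the same argument applied to (6) gives
$$gA\to g_*^2\,[2g_*\hat\beta(2g_*)-1]=g_*^2,$$
so that $A\to g_*$. Finally, $a\hat\beta(2a)=1-\hat f(2a)<1$, so $g_\infty<a$ in all cases.

**Step 3: the choice of $\kappa_0$.** Since $\eta\le1/y\to0$, the functions $U$ and $V$ have a common limit $C\in(0,1]$. With this $C$, Lemma 2 applies on all of $[0,\infty)$, and $\varphi(r)=y(r)\int_r^\infty my'/y^2$. Hence, for $r\le x$,
$$m(x)\Big(1-\frac{y(r)}{y(x)}\Big)\le\varphi(r)\le m(r). \tag{20}$$

By (12), (11) and (7), and since $m\le1$ and $c_\tau\le\kappa$,
$$-m'(\tau)\le(a-k(0))\,\frac{y'm+c_\tau\beta}{y'}(\tau)\le2(a-k(0))\,e^{(a-k(0))\tau}.$$
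So $m(x_0)\ge1/2$ for some $x_0>0$ independent of $\kappa$. On $[0,x_0]$, the ratio $y'/\kappa$ lies between two positive constants independent of $\kappa$. Then (20) gives
$$\psi(r)\ge\frac{y(r)}{2y(x_0)}\,[y(x_0)-y(r)]\ge c_0\,\kappa\,r(x_0-r),\qquad0\le r\le x_0,$$
with $c_0>0$ independent of $\kappa$. We can therefore choose $\kappa_0$ so that $\kappa\ge\kappa_0$ implies
$$q\hat\psi(q)>1\ge C\qquad\text{for all }q\in[q_0,a]. \tag{21}$$
From now on, $\kappa\ge\kappa_0$.

**Step 4: a Laplace transform argument.** We claim the following.

> If $\zeta\in[0,a)$ and $\limsup_{\tau\to\infty}\tau^{-1}\log(ym)\le\zeta$, then $\hat f(q)<1$ for every $q\in[q_0,a]$ with $q>\zeta$.

We have $\psi\le ym$ and $N\le2(y')^2\eta=2g^2ym$. So $\hat\psi$ and $\hat N$ are analytic on $\operatorname{Re}q>\zeta$. By (10),
$$q\hat\psi(q)-C=\hat\beta(q)\,[c-\hat N(q)],\qquad\operatorname{Re}q>a .$$
By (L), $\hat\beta$ is singular at $a$, so $c=\hat N(a)$. Moreover $N\not\equiv0$, since otherwise $\psi\equiv C$, contrary to (21). Using (13), we obtain
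$$1-\hat f(q)=[q\hat\psi(q)-C]\;\frac{q-a}{\hat N(a)-\hat N(q)},\qquad q>a .$$
The derivative of $\hat N$ is strictly negative on $(\zeta,\infty)$. The last fraction is therefore analytic near every point of that interval, including $q=a$, and is positive there. By (L), $\hat f$ converges on $(\zeta,\infty)$, and the identity extends to that interval. The claim now follows from (21).

First apply the claim with $\zeta=g_\infty$, which is allowed because $m\le1$. It gives $\hat f(a)<1$, so $\hat\beta(a)=\infty$. By (19), $g_\infty>a/2$. Step 2 then shows that $g\to g_*$ and $A\to g_*$, with $g_*<a$ and $g_*\hat\beta(2g_*)=1$.

Next put
$$\nu=-m'/m\ge0,\qquad\nu_*=\liminf_{\tau\to\infty}\nu(\tau).$$
If $\nu_*\ge g_*$, the claim applies with $\zeta=0$ and contradicts (18). Hence
$$p:=g_*-\nu_*\in(0,g_*].$$

**Step 5: this $p$ satisfies (5).** Dividing (12) by $y'm$ gives
$$(k-A+\nu)(\tau)=\int_0^\tau\beta(x)[k(\tau)-k(x)]\,\frac{N_\tau(\tau-x)}{y'(\tau)m(\tau)}\,dx. \tag{22}$$
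Since $V'=-\nu\eta$,
$$\frac{N_\tau(\tau-x)}{y'(\tau)m(\tau)}=2g(\tau)\,\frac{y'(\tau-x)^2}{y'(\tau)^2}\Big[1+\int_0^x\nu(\tau-t)\frac{\eta(\tau-t)}{\eta(\tau)}\,dt\Big].$$
We also have $\eta'/\eta=-(\nu+g)$. For fixed $x$, the lower limit of this expression as $\tau\to\infty$ is therefore at least
$$2g_*e^{-2g_*x}\Big[1+\nu_*\int_0^xe^{(\nu_*+g_*)t}dt\Big]=\frac{2g_*}{2g_*-p}\big[g_*e^{-2g_*x}+\nu_*e^{-px}\big].$$

Apply Fatou's lemma in (22), along a sequence on which $\nu\to\nu_*$. Since $\beta(x)[k(\tau)-k(x)]\to f(x)$, we get
$$(a-p)(2g_*-p)\ge2g_*^2\hat f(2g_*)+2g_*\nu_*\hat f(p),$$
where the last term is absent if $\nu_*=0$. By (13), $g_*\hat f(2g_*)=a-g_*$. The inequality becomes
$$2g_*\nu_*-p(a-p)\ge2g_*\nu_*\hat f(p).$$
If $\nu_*=0$, it reads $-g_*(a-g_*)\ge0$, which is false. So $0<p<g_*$, and dividing by $2g_*\nu_*$ gives (5). This is the required contradiction. ∎

### 6.6 Proofs of Corollaries 1 and 2

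For Corollary 1, put
$$\delta=\gamma-\rho,\qquad\mu=\sigma^2-\frac{\rho+\gamma}2,\qquad b=\sigma^2-\lambda\gamma-(1-\lambda)\rho=\mu-\frac{(2\lambda-1)\delta}2 .$$
Then $a-\delta<b<a$ and $k(0)=2\mu-b$. On their domains of convergence,
$$\hat\beta(q)=\frac{q-b}{(q-a)(q-a+\delta)},\qquad1-\hat f(q)=\frac{q-b}{q-a+\delta}.$$
If $b\le0$, then either $a\le0$ or (5) holds with $p=0$. So the law of demand holds.

Let $b>0$. Then (5) can hold only at a point $p\in(b,g_*)$, where it reads
$$2g_*(g_*-p)(p-b)-p(a-p)(p-a+\delta)\ge0 .$$
This monic cubic vanishes at $p=2g_*$, because $g_*\hat\beta(2g_*)=1$. Comparing coefficients, it equals $(p-2g_*)Q(p)$, where
$$Q(p)=p^2-2\mu p+bg_*=(p-b)(p-g_*)+p\,[g_*-k(0)].$$
By the proof of Lemma 3, $g_*=\bar k(2g_*)>k(0)$. So $Q(b)>0$ and $Q(g_*)>0$. Hence (5) holds if and only if $b<\mu<g_*$ and $bg_*\le\mu^2$.

The inequality $b<\mu$ means $\lambda>1/2$, and it implies $\mu<k(0)<g_*$. Suppose it holds. The number $g_*$ is a root of
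$$Q_1(x)=2x^2-(4\mu-b)x+\mu^2-\delta^2/4,$$
which is increasing on $[\mu,\infty)$. Thus $g_*\le\mu^2/b$ if and only if
$$0\le b^2Q_1(\mu^2/b)=\frac{\delta^2}4\big[2(2\lambda-1)^2\mu^2-b^2\big].$$
This is equivalent to $\mu\,[1-\sqrt2(2\lambda-1)]\le(2\lambda-1)\delta/2$. Combining it with the case $b\le0$ gives the stated value of $\sigma_c^2$.

For Corollary 2, note that $e^{-ax}f=-(e^{\rho x}\alpha)'$, so the hypothesis gives $\hat f(a)=1$. If $a>0$, then $\hat f(p)>1$ for every $p<a$, and (5) fails. ∎

### 6.7 Proofs of Theorem 3 and Proposition 2

By Theorem 1, $-2<\kappa\partial_\kappa\Gamma/\Gamma<0$ for $\tau,\kappa>0$. So $\Gamma$ is strictly decreasing in $\kappa\ge0$, while $\kappa^2\Gamma$ is strictly increasing. Under the law of demand, $\kappa\Gamma$ is strictly increasing by Theorem 2. The assertions of Theorem 3 follow from (3) by comparing $\kappa_1=1/R-1$ with $\kappa_2=1/R$. The lower bound is approached as $s\uparrow T$, and the upper bound by (9).

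For Proposition 2, let $\kappa=1/R-1$. Then $|\bar\Theta_2|=(1+\kappa)g/\kappa$, so
$$\kappa\,\partial_\kappa\log|\bar\Theta_2|=\eta-R .$$
By Theorem 2 and (8), $\eta$ decreases strictly from $\eta(0)=1$. Let $\tau_R$ be the time at which it reaches $R$, or $+\infty$ if it never does. Since $\kappa$ decreases with $R$, the signs are as claimed. Finally,
$$\eta\le\frac1y\le\Big(1+2\kappa\int_0^\tau\beta\Big)^{-1/2},$$
and the right side eventually falls below $R$ if $\int_0^\infty\beta>\frac{1+R}{2R}$. ∎
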